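# When Does Choosing the Labels Help? Active Learning with Surrogate Losses and the Uniform Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner can save labels by replacing them with pseudo-labels and by choosing which ones to request. We determine when the second device adds anything to the first, in agnostic binary classification with a bounded surrogate loss. We give a streaming algorithm that needs no requester assumption and no disagreement coefficient. For every Glivenko–Cantelli class and all large budgets, its error in estimating risk differences is minimax optimal up to constants and is given by a localized Rademacher average.

Our main result concerns the excess risk of predictors built from a norm ball of functions. As the best-in-class risk tends to zero, chosen labels beat random labels by an unbounded factor if the ball is a uniform Donsker class. For every other Glivenko–Cantelli ball, including that of an infinite-dimensional Hilbert space, no request strategy gains more than a constant. For Hölder classes we also compute the size of the gain, which has a phase transition.

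## 1 Introduction

Labels are often the most expensive part of a training set. A learner with plenty of unlabeled data can guess the labels it feels sure about, and it can spend its budget on points of its own choosing. Only the second option requires interaction with the annotator, so it is important to know what that interaction is worth.

We study this question for binary classification, with both training and evaluation based on a surrogate loss. The setting is agnostic: all that is known about the distribution is an upper bound $\nu$ on the risk of the best hypothesis.

For the zero-one loss the answer is now known. Reaching excess risk $\epsilon$ takes $\Omega(\nu^2/\epsilon^2)$ requests [Kääriäinen, 2006, Beygelzimer et al., 2009], against $\Omega(\nu/\epsilon^2)$ random labels. The pseudo-labeling algorithm of Dasgupta et al. [2008] approaches the first bound up to a disagreement coefficient. Hanneke [2025] removed this coefficient from the leading term, and thereby showed that every VC class benefits from active learning.

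For surrogate losses, Beygelzimer et al. [2009] introduced the importance weighted algorithm IWAL, and Hanneke and Yang [2019] bounded the zero-one risk when the class contains the surrogate's Bayes predictor. Our starting point is the ALPS algorithm of DeSalvo, Gentile and Thune [2021]. They observed that wrong pseudo-labels distort differences of surrogate risks, and they controlled this *noise term* with learned *requester functions*. On a finite class, their bounds give the passive rate for $n$ points with $\tilde O(n\nu(\theta+C))$ labels, where $\theta$ is a disagreement coefficient. They assume that some requester of mass at most $C\nu$ covers all the loss of the best hypothesis.

In practice, the benefit of selection is less clear. With large models, acquisition rules can differ little from one another once unlabeled data is used in training [Siméoni et al., 2020]. The theory above does not address this, since such models are controlled by a norm and have no useful bound on their cardinality or VC dimension. We aim to identify the real-valued classes for which selection helps.

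### 1.1 Contributions

We introduce a streaming algorithm, LOPS (Log-Optimal requests over Pseudo-labels for Surrogate losses), which constructs its own requester (Section 3). With $m$ labels, its noise term is of order $\sqrt{\nu/m}\,W(O(\nu))$, where $W$ is a localized Rademacher average. We prove a matching lower bound for every class and every bounded surrogate loss, with no logarithmic loss (Theorems 1 and 2).

Our main result is a dichotomy for the excess risk (Theorem 3). For predictors built from a norm ball $\mathcal F$, selection gains an unbounded factor over random labels exactly when $\mathcal F$ satisfies the central limit theorem uniformly over distributions. For binary classes, both the uniform law of large numbers and the uniform central limit theorem amount to finite VC dimension. They separate for real-valued classes, and the second one governs active learning.

Finally, we compute the minimax excess risk for Hölder classes (Section 5). The fraction of labels needed can be any power of $\nu$ with exponent in $(0,1]$.

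### 1.2 Main Ideas

The upper bound corrects the pseudo-labeled risk by importance weighting its mistakes. This is the control variate of Robins et al. [1994], used for active inference by Zrnic and Candès [2024]. Our requester is the mixture of pseudo-labeled losses that has the largest likelihood on the observed mistakes. Its optimality condition is that of the log-optimal portfolio [Bell and Cover, 1980]. It makes the reweighted mistakes behave as if they were spread evenly, whatever their true location.

The lower bound on the noise term places label noise at each point in proportion to that point's contribution to the Rademacher average. No small set of points is then worth concentrating on.

The dichotomy needs a further idea, because finding a good hypothesis can be easier than estimating all risks. We compare several independent runs of a request strategy. Together they reveal no more than one fully labeled sample, apart from their overlaps. Each overlap lies in a small set that is fixed before the run starts, so adaptivity cannot exploit it. The minimax theorem and convexity turn this into a single finite class that defeats all strategies.

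## 2 Preliminaries and Notation

Examples are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{\pm1\}$. The loss satisfies $\mathbb I\{\operatorname{sgn}(a)\ne y\}\le\ell(a,y)\le B$. We write $err(h)$ for the risk of $h$ and $err(h,Z)$ for its empirical risk on a sample $Z$. For a function $g$ on a set $V$, let $\operatorname{osc}_V g=\max_V g-\min_V g$. Throughout, the noise level $\nu$ lies in $(0,1]$.

As in DeSalvo et al. [2021], the learner returns a member of a given finite class $H$. We take $H$ to be an arbitrary finite subset of a *model class* $\mathcal H$, and our bounds do not depend on $|H|$. Let $H_\nu=\{h\in H:err(h)\le\nu\}$, and let $h^*$ minimize the risk in $H$.

An *active learner* knows $H$, $\nu$ and the marginal of $D$. It adaptively picks at most $m$ points $x$ and receives a fresh label from $D(\cdot\mid x)$ for each. It can simulate any pool-based or streaming algorithm. Define

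$$\mathcal E_{\rm act}(m,\nu)=\sup_{H\subseteq\mathcal H\text{ finite}}\ \inf_{\text{learner}}\ \sup_{D:\,H_\nu\neq\emptyset}\mathbb E\big[err(\hat h)-err(h^*)\big].$$

We define $\mathcal E_{\rm rnd}(m,\nu)$ in the same way for learners that have the same knowledge but receive $m$ i.i.d. examples. Such learners can use pseudo-labels freely, but cannot choose their requests. Clearly $\mathcal E_{\rm act}\le\mathcal E_{\rm rnd}$.

The *minimax noise term* $\mathcal A(m,\nu)$ is defined like $\mathcal E_{\rm act}$, except that the learner outputs estimates $\widehat{err}(h)$ and pays $\operatorname{osc}_{H_\nu}(\widehat{err}-err)$. This is its largest error on the risk difference of two good hypotheses.

For $T\subseteq\mathbb R^k$, let $\operatorname{Rad}(T)=\mathbb E\sup_{v\in T}\langle\sigma,v\rangle$, where $\sigma$ is a uniform sign vector and $\operatorname{Rad}(\emptyset)=0$. Once $k$ points are fixed, we identify functions with their vectors of values, and $\|\cdot\|_p$ is the empirical $L_p$ norm. Points may repeat.

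Let $\rho(k)$ be the supremum of $k^{-1}\operatorname{Rad}\{(\ell(h(x_i),y_i))_i:h\in\mathcal H\}$ over samples of size $k$. We call $\mathcal H$ *Glivenko–Cantelli* if $\rho(k)\to0$.

**Definition 1.** The *gap* of $h$ is $\psi_h(x)=\ell(h(x),+1)-\ell(h(x),-1)$. For $\tau>0$, let

$$W_k(\tau)=\sup_{1\le|Z|\le k}|Z|^{-1/2}\operatorname{Rad}\{\psi_h:\ h\in\mathcal H,\ err(h,Z)\le\tau\},\qquad W(\tau)=\sup_kW_k(\tau).$$

Here $Z$ ranges over labeled samples, and the gaps are evaluated on $Z$.

For a finitely supported measure $\mu$, let $G_\mu(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_x\sqrt{\mu(x)}\,g_xf(x)$, with independent standard Gaussians $g_x$. A class is *uniform Donsker* if its empirical process obeys the central limit theorem uniformly over distributions. We assume the usual measurability conditions and use only the criterion of Giné and Zinn [1991]. By this criterion, a bounded, convex, symmetric class $\mathcal F$ is uniform Donsker if and only if

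$$\sup_\mu G_\mu(\mathcal F)<\infty\quad\text{and}\quad\lim_{\delta\to0}\sup_\mu G_\mu\{f\in\mathcal F:\|f\|_{L_2(\mu)}\le\delta\}=0,\tag{1}$$

where $\mu$ ranges over finitely supported probability measures.

## 3 The LOPS Algorithm

LOPS first learns a pseudo-labeler, then fits a requester to its mistakes, and then processes the rest of the stream.

---

**Algorithm 1: LOPS**

Input: finite class $H$, level $\nu$, budget $m$, and $n\ge m$. Set $k=\lfloor m/4\rfloor$.

1. Request the first $k$ labels, forming $Z_1$. Let $h_0$ minimize $err(\cdot,Z_1)$, and set
$$V=\{h_0\}\cup\{h\in H:err(h,Z_1)\le2\nu\},\quad \hat y(x)=\operatorname{sgn}h_0(x),\quad u_h(x)=\ell(h(x),\hat y(x)).$$
2. Request the next $k$ labels, forming $Z_2$. With $R=\nu+\operatorname{conv}\{u_h:h\in V\}$, choose
$$r\in\operatorname*{argmax}_{r'\in R}\sum_{(x,y)\in Z_2:\ y\ne\hat y(x)}\log r'(x).$$
3. Set $\lambda=m/(28B\nu n)$. For each of the next $n$ points, let $p_t=\min\{1,\lambda r(x_t)\}$, draw $Q_t\sim\text{Bernoulli}(p_t)$, and request $y_t$ if $Q_t=1$. After $\lfloor m/2\rfloor$ such requests, set all later $Q_t$ to $0$.
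4. Output a minimizer $\hat h$ over $V$ of
$$\widehat{err}(h)=\frac1n\sum_{t=1}^n\Big[u_h(x_t)+\frac{Q_t}{p_t}\big(\ell(h(x_t),y_t)-u_h(x_t)\big)\Big].$$

---

The algorithm makes at most $m$ requests. Step 2 maximizes a concave function over a simplex. The resulting requester is large where good hypotheses contradict the pseudo-label and the pseudo-label tends to be wrong. It does not have to cover every mistake, because Step 4 removes the bias.

## 4 Theoretical Guarantees

Let $err_n$ be the empirical risk on the $n$ points of Step 3 with their true labels. The noise term of LOPS is $A_n=\operatorname{osc}_{V\cup H_\nu}(\widehat{err}-err_n)$.

**Theorem 1.** *Let $\mathcal H$ be Glivenko–Cantelli. There are $c,m_0>0$, depending only on $\nu$, $B$ and $\rho$, such that the following holds. For all $n\ge m\ge m_0$, all finite $H\subseteq\mathcal H$ and all $D$ with $H_\nu\ne\emptyset$,*

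$$\mathbb EA_n\le\Delta_m:=96\sqrt{\frac{B\nu}m}\,W(20B\nu)+e^{-cm},$$

$$\mathbb E\,err(\hat h)-err(h^*)\le\Delta_m+\mathbb E\operatorname{osc}_{H_{3\nu}}(err_n-err).$$

*In particular, $\mathcal A(m,\nu)$ and $\mathcal E_{\rm act}(m,\nu)$ are at most $\Delta_m$.*

The last term of the second bound is the deviation of the fully labeled stream. The next theorem shows that the first term cannot be improved as a bound on $\mathcal A$.

**Theorem 2.** *For every $\mathcal H$ and every integer $1\le k\le m\nu/(2B)$,*

$$\mathcal A(m,\nu)\ge\frac1{91}\sqrt{\frac\nu{Bm}}\,W_k(\nu/2).$$

Thus, as $\epsilon\to0$, making the noise term at most $\epsilon$ costs $\nu W(\nu)^2/\epsilon^2$ labels, up to constants that depend only on $B$, outside and inside $W$.

We now turn to the excess risk, in the following *norm-ball setting*.

- The class $\mathcal F$ is uniformly bounded, convex and symmetric, and contains a nonconstant function. Its fat-shattering dimension is finite at every scale, which is equivalent to the uniform law of large numbers [Alon et al., 1997].
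- The model class is $\mathcal H=\{\operatorname{clip}(b+f):b\in\mathbb R,\ f\in\mathcal F\}$, where $\operatorname{clip}$ truncates to $[-1,1]$.
- The loss is $\ell(a,y)=\phi(ya)$. On $[-1,1]$, the function $\phi$ is convex, continuously differentiable and strictly decreasing, with $\phi(0)\ge1$ and $\phi(1)=0$.

This covers the hinge and squared losses. It also covers the logistic and exponential losses on a bounded range, after subtracting their minimum and rescaling.

**Theorem 3.** *In the norm-ball setting:*

*(i) If $\mathcal F$ is uniform Donsker, then*

$$\lim_{\nu\to0}\ \limsup_{m\to\infty}\ \frac{\mathcal E_{\rm act}(m,\nu)}{\mathcal E_{\rm rnd}(m,\nu)}=0.$$

*(ii) Otherwise there is $c>0$, depending only on $\mathcal F$ and $\phi$, such that for every $\nu\in(0,1]$,*

$$\liminf_{m\to\infty}\ \frac{\mathcal E_{\rm act}(m,\nu)}{\mathcal E_{\rm rnd}(m,\nu)}\ge c.$$

No regularity of the entropy is assumed. Part (ii) covers both classes with rate $m^{-1/2}$ and classes with arbitrarily slow rates.

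### 4.1 Comparisons to ALPS and Other Work

Take a finite class of $[-1,1]$-valued functions with the hinge or squared loss. Empirical risk at most $\nu$ implies $\|h-y\|_2^2\le2\nu$, so $W(\nu)=O(\sqrt{\nu\log|H|})$. For large $n$, Theorem 1 with $m=\lceil n\nu\rceil$ gives excess risk $O(\sqrt{\nu\log|H|/n})$. This is the rate of ALPS, without the factor $\theta+C$ and without the requester assumption. On the other hand, ALPS is an anytime algorithm, while LOPS takes $\nu$ as input and needs a large enough budget.

Hanneke [2025] treats binary classes with an improper learner and also controls the lower-order term, which we do not. His gain holds for every VC class. Theorem 3 shows that the analogous statement for proper learning with surrogate losses fails, and locates where it fails.

Optimized request distributions appear in Huang et al. [2015]. They also appear in Katz-Samuels et al. [2021], whose instance-dependent bounds for the zero-one loss involve Gaussian widths. Negative results are known for particular problems, such as Hölder regression [Castro et al., 2005] and general halfspaces with a limited pool [Diakonikolas et al., 2024]. We know of no earlier characterization of the real-valued classes that gain from selection.

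## 5 Examples

The symmetric convex hull of a VC class is uniform Donsker [Dudley, 1987], so boosting-type ensembles fall under part (i).

Linear functions of norm at most one on the unit ball of an infinite-dimensional Hilbert space fall under part (ii). Indeed, on $k$ orthonormal points they all have $\|f\|_2\le k^{-1/2}$, while $G_\mu(\mathcal F)\to1$. For this class and the squared loss, the lower bound also holds for improper learners (Appendix D).

For smooth functions we can compute the gain.

**Theorem 4.** *Let $\mathcal F$ be the unit Hölder ball of smoothness $s$ on $[0,1]^d$, and let $\phi(z)=(1-z)^q$ with $q\ge1$. Suppose that $\kappa=d/s<2$ and $\kappa+q\ne2$. For each $\nu$ and all large $m$,*

$$\mathcal E_{\rm rnd}(m,\nu)\asymp\sqrt{\frac\nu m},\qquad\mathcal E_{\rm act}(m,\nu)\asymp\sqrt{\frac{\nu^{1+\gamma}}m},\qquad\gamma=\min\Big\{1,\frac{2-\kappa}q\Big\}.$$

*The constants depend only on $d$, $s$ and $q$.*

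For the hinge loss, selection therefore needs a fraction $\nu$ of the labels when $s>d$, and a fraction $\nu^{2-d/s}$ when $d/2<s<d$. When $s\le d/2$, the ball is not uniform Donsker and Theorem 3(ii) applies.

## 6 Conclusion

Once pseudo-labels are available, choosing the requests gives an unbounded worst-case gain on a norm ball exactly when the ball is uniform Donsker. A log-optimal requester achieves this gain.

Our comparisons fix $\nu$ and let the budget grow. The general formula of Theorems 1 and 2 is tight for the noise term, and we have shown it to be tight for the excess risk only in the cases treated above. The corresponding dichotomy for improper learners remains open.

## A Proofs of the Upper Bounds

The standard facts (F1)–(F6) are listed in Appendix E. A quantity is *negligible* if it is at most $e^{-cm}$ for $m\ge m_0$, with $c$ and $m_0$ depending only on $\nu,B,\rho$. Let $\chi=\mathbb I\{y\ne\hat y(x)\}$, so that

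$$\ell(h(x),y)-u_h(x)=\chi\,y\,\psi_h(x).\tag2$$

### A.1 The requester

Let $\hat{\mathbb E}$ denote the average over $Z_2$.

**Lemma 1.** *Except with negligible probability, $H_\nu\subseteq V\subseteq H_{3\nu}$ and $\mathbb Er\le7B\nu$, and every $h\in V$ satisfies*

$$\hat{\mathbb E}u_h\le7B\nu,\qquad\mathbb E\big[\chi(\nu+u_h)/r\big]\le5\nu.$$

*Proof.* By (F5), we may assume that all risks on $Z_1$ are accurate to within $\nu$. Since $H_\nu\neq\emptyset$, this gives the inclusions, and $\mathbb E\chi\le err(h_0)\le3\nu$. Hence $\mathbb Eu_h\le3\nu+3B\nu\le6B\nu$ on $V$, and $\mathbb Er\le7B\nu$.

Now fix $Z_1$. The derivative of the objective of Step 2 at $r$, in the direction of $\nu+u_h\in R$, is nonpositive. That is,

$$\hat{\mathbb E}\big[\chi(\nu+u_h)/r\big]\le\hat{\mathbb E}\chi.$$

Write $(\nu+u_h)/r'=\exp(\log(\nu+u_h)-\log r')$. Both $\nu+u_h$ and $r'$ take values in $[\nu,\nu+B]$. So by (F1), the class $\{\chi(\nu+u_h)/r':h\in V,\ r'\in R\}$ has Rademacher average at most $C(\nu,B)k\rho(k)$. Apply (F5) with accuracy $\nu$ to this class, to $\{\chi\}$ and to $\{u_h\}$. ∎

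### A.2 Proof of Theorem 1

We always have $p_t\ge\lambda\nu=m/(28Bn)$. The cap in Step 3 therefore gives $|\widehat{err}|\le B+14B^2$, and events of negligible probability contribute negligibly to $\mathbb EA_n$. Fix $Z_1,Z_2$ satisfying Lemma 1.

Consider Step 3 without the cap. Then $K=\sum_tQ_t$ is binomial, with mean $\bar K\in[m/(28B),m/4]$. Except with negligible probability, $\bar K/2\le K\le2\bar K$, and then the cap has no effect. It thus suffices to analyze the uncapped process.

Set

$$\omega_t=\frac{Q_t\,\chi_t\,\mathbb I\{p_t<1\}}{\sqrt{n\lambda}\;r(x_t)}.$$

By (2), $\widehat{err}(h)-err_n(h)=\frac1n\sum_t(Q_t/p_t-1)\chi_ty_t\psi_h(x_t)$, and the terms with $p_t=1$ vanish. Symmetrizing conditionally on the stream gives

$$\mathbb EA_n\le\frac4{\sqrt{n\lambda}}\,\mathbb E\max_{h\in V}\sum_t\sigma_t\omega_t\psi_h(x_t).\tag3$$

Given $K$, the requested examples are i.i.d. from the distribution $D'\propto pD$, where $p=\min\{1,\lambda r\}$. Let $g_h=\chi\mathbb I\{p<1\}(\nu+u_h)/r^2$. By Lemma 1,

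$$\frac{\bar K}{n\lambda}\mathbb E_{D'}g_h=\frac1\lambda\mathbb E[pg_h]\le5\nu,\qquad\frac{\bar K}{n\lambda}\le7B\nu.$$

Apply (F5) to $\{g_h\}$ with accuracy $1/(7B)$, and use $\bar K/2\le K\le2\bar K$. Except with negligible probability,

$$\sum_t\omega_t^2\big(\nu+u_h(x_t)\big)=\frac1{n\lambda}\sum_{t:\,Q_t=1}g_h(x_t,y_t)\le12\nu\quad\text{for all }h\in V.\tag4$$

The maximum in (3) is at most $C(\nu,B)K$, and $\mathbb EK^2\le m^2$. By Cauchy–Schwarz, the failure of (4) contributes negligibly.

Assume (4). Let $\mu$ put weight $\omega_t^2$ on each $(x_t,\hat y(x_t))$ and weight $1/k$ on each pseudo-labeled point of $Z_2$. Its total mass lies in $[1,13]$. After normalization, every $h\in V$ has risk at most $12\nu+7B\nu<20B\nu$ under $\mu$. This strict inequality persists on samples whose empirical distribution is close enough to the normalized $\mu$.

By (F1) and (F4), the expectation over $\sigma$ in (3) is then at most $\sqrt{13\pi/2}\,W(20B\nu)$. Since $n\lambda=m/(28B\nu)$ and $4\sqrt{28\cdot13\pi/2}<96$, the first bound follows.

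On the event of Lemma 1, both $\hat h$ and $h^*$ lie in $V\subseteq H_{3\nu}$, and $\widehat{err}(\hat h)\le\widehat{err}(h^*)$. This gives the second bound. Its last term is at most $4\rho(n)$, so letting $n\to\infty$ gives the minimax bounds. ∎

### A.3 Random labels

**Lemma 2.** *Let $\mathcal H$ be Glivenko–Cantelli. For large $m$ and every integer $k\ge m\nu$, we have $\mathcal E_{\rm rnd}(m,\nu)\le32\sqrt k\,W_k(B)/m$.*

*Proof.* Learn $h_0$ from $\lfloor m/2\rfloor$ examples, so that $\mathbb E\chi\le3\nu$ for large $m$. With the other $m'\ge m/2$ examples, minimize

$$\mathbb E_xu_h(x)+\frac1{m'}\sum_t\chi_ty_t\psi_h(x_t)$$

over $H$. By (2), this estimate of $err(h)$ is unbiased.

Split the $K=\sum_t\chi_t$ terms with $\chi_t=1$ into at most $1+K/k$ blocks of size at most $k$. By symmetrization, the expected excess risk is at most $\frac4{m'}(1+\mathbb EK/k)\sqrt k\,W_k(B)$. Finally, $\mathbb EK\le3k$. ∎

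## B Proof of the Lower Bound on the Noise Term

Fix a sample $Z=((x_i,y_i))_{i\le k}$, a number $\xi\le1/2$ with $m\xi\ge k$, and a probability vector $\pi$ with $\pi_i\ge1/(2k)$. Put

$$\alpha=\frac1{48}\sqrt{\frac\xi{km}},\qquad\theta_i=\frac{2\alpha}{\xi\pi_i}\le\frac12.$$

For $\sigma\in\{\pm1\}^k$, define $D_\sigma$ as follows. With probability $1-\xi$, output a uniform example from $Z$. Otherwise draw $i\sim\pi$ and output $x_i$ with a label of mean $\theta_i\sigma_i$. The marginal does not depend on $\sigma$. For a function $err_0$ that also does not depend on $\sigma$,

$$err_\sigma(h)=err_0(h)+\alpha\sum_i\sigma_i\psi_h(x_i)\le err(h,Z)+B\xi.\tag5$$

We let the learner request labels by index, which can only help it when points repeat.

**Lemma 3.** *Let $\sigma$ be uniform. Given the transcript of an active learner, the $\sigma_i$ are independent, and their conditional means $\bar\sigma_i$ satisfy $\sum_i\pi_i\mathbb E|\bar\sigma_i|\le1/8$.*

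*Proof.* The likelihood of a transcript factorizes over $i$, which gives independence.

Index $i$ has mass $\mu_i=(1-\xi)/k+\xi\pi_i\ge1/(2k)$. A request there returns $-y_i$ with probability $\beta_i(1\pm\theta_i)$, where $\beta_i=\xi\pi_i/(2\mu_i)\le1/2$. Both of these Bernoulli laws have variance at least $\beta_i/4$. By the chi-square bound, their KL divergence in either direction is at most

$$16\beta_i\theta_i^2\le\frac{64k\alpha^2}{\xi\pi_i}=\frac1{36m\pi_i}.$$

The quantity $\mathbb E|\bar\sigma_i|$ is the total variation distance between the laws of the transcript given $\sigma_i=+1$ and given $\sigma_i=-1$. Let $m_i$ count the requests at $i$. Convexity, the chain rule and Pinsker's inequality give $\mathbb E|\bar\sigma_i|\le\sqrt{\mathbb Em_i/(72m\pi_i)}$. By Cauchy–Schwarz, the weighted sum is at most $72^{-1/2}<1/8$. ∎

**Proof of Theorem 2.** Let $\xi=\nu/(2B)$. Take any sample $Z$ of size $k\le m\xi$ and any finite $H\subseteq\{h:err(h,Z)\le\nu/2\}$ with $w:=\operatorname{Rad}\{\psi_h:h\in H\}>0$. By (5), $H_\nu=H$ under every $D_\sigma$.

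For a uniform sign vector $\varepsilon$, let $h(\varepsilon)$ maximize $\langle\varepsilon,\psi_h\rangle$ over $H$, and put $w_i=\mathbb E[\varepsilon_i\psi_{h(\varepsilon)}(x_i)]$. Then $\sum_iw_i=w$. Optimality gives

$$\langle\varepsilon-\varepsilon',\psi_{h(\varepsilon)}-\psi_{h(\varepsilon')}\rangle\ge0.$$

Applying this to vectors that differ only at $i$ shows that $w_i\ge0$.

Choose $\pi_i=\frac12(w_i/w+1/k)$. Lemma 3 gives $\sum_iw_i\mathbb E|\bar\sigma_i|\le w/4$.

Let $\sigma'$ be a second, conditionally independent draw from the posterior. Given the transcript, $\sigma-\sigma'$ is distributed as $(2\varepsilon_i\zeta_i)_i$. Here $\varepsilon$ is uniform, and the $\zeta_i$ are independent Bernoulli variables of mean $(1-\bar\sigma_i^2)/2$, independent of $\varepsilon$. The triangle inequality, symmetry, and the choice $h=h(\varepsilon)$ give

$$2\,\mathbb E\operatorname{osc}_H(\widehat{err}-err_\sigma)\ge\alpha\,\mathbb E\operatorname{osc}_{h\in H}\langle\sigma-\sigma',\psi_h\rangle\ge4\alpha\sum_iw_i\,\mathbb E\zeta_i\ge\tfrac32\alpha w.$$

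So the error is at least $\frac1{64}\sqrt{\xi/m}\cdot w/\sqrt k$. Take the supremum over $Z$ and $H$, and note that $64\sqrt2<91$. ∎

## C Proof of the Dichotomy

Let $B=\phi(-1)$, $\Lambda=\max|\phi'|$ and $\psi(a)=\phi(a)-\phi(-a)$, so that $\psi_h=\psi\circ h$. Convexity gives $\phi'\le-1$ on $[-1,0]$. Hence $1\le-\psi'\le2\Lambda$.

Let $M=\sup_{f,x}|f(x)|$. In the definition of $\mathcal H$ we may restrict to $|b|\le M+1$. On a fixed list of points, put $\mathcal F_\delta=\{f\in\mathcal F:\|f\|_2\le\delta\}$. Define

$$\Gamma_k=\max_{1\le j\le k}\ \sup_{x_1,\dots,x_j}j^{-1/2}\operatorname{Rad}(\mathcal F)\ \ge\ M.$$

By (F6), convexity and symmetry, $\mathcal F$ is covered by $N_\delta$ translates of $2\mathcal F_\delta$ centered in $\mathcal F$, where $N_\delta$ does not depend on the points. In particular, $\mathcal H$ is Glivenko–Cantelli. Constants $C$ below depend only on $\mathcal F$ and $\phi$.

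### C.1 Uniform Donsker classes

**Lemma 4.** *If $m\nu\ge1$, then $\mathcal E_{\rm rnd}\ge c\sqrt{\nu/m}$ and $\mathcal E_{\rm act}\ge c\nu/\sqrt m$, where $c>0$ depends only on $\mathcal F$ and $\phi$.*

*Proof.* Choose $f\in\mathcal F$ and points with $f(x_0)>f(x_1)$. Let $H$ consist of $h\equiv1$ and $h'=\operatorname{clip}(1+f-f(x_0))$. Put mass $\nu/B$ on $x_1$ and the rest on $(x_0,+1)$, where both hypotheses have zero loss.

At $x_1$, the label $+1$ strictly favors $h$ and the label $-1$ strictly favors $h'$. So the risks tie at some label probability $\eta_0\in(0,1)$, which does not depend on $\nu$. Under the probabilities $\eta_0\pm\epsilon$, the wrong choice costs $\Omega(\nu\epsilon)$.

The two transcripts have KL divergence $O(m\nu\epsilon^2)$ for random labels and $O(m\epsilon^2)$ for chosen labels. Take $\epsilon$ to be a small multiple of $(m\nu)^{-1/2}$ or $m^{-1/2}$ respectively, and apply Pinsker's inequality. ∎

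**Proof of Theorem 3(i).** By Theorem 1 and Lemma 4, it suffices to show that $W(\nu)\to0$ as $\nu\to0$. By (1) and (F4), on any $k$ points we have $\operatorname{Rad}(\mathcal F_\delta)\le\omega(\delta)\sqrt k$, where $\omega(\delta)\to0$ as $\delta\to0$.

Fix a sample $Z$ of size $k$ and let $T=\{h\in\mathcal H:err(h,Z)\le\nu\}$. By Markov's inequality, each $h\in T$ satisfies

$$\|h-y\|_2^2\le\inf_{0<a\le1}\Big(a^2+\frac{4\nu}{\phi(1-a)}\Big)=:d(\nu)^2,$$

and $d(\nu)\to0$ as $\nu\to0$.

Cover $\mathcal F$ as above, and cover the range of $b$ by intervals of radius $\delta$. This splits $T$ into $N'_\delta$ pieces, with $N'_\delta$ independent of $Z$. By (F1), each piece has Rademacher average at most $(\delta+2\omega(\delta))\sqrt k$. Now (F2) and (F1) give

$$W(\nu)\le2\Lambda\Big(\delta+2\omega(\delta)+C\,d(\nu)\sqrt{\log N'_\delta}\Big).$$

Let $\nu\to0$, and then $\delta\to0$. ∎

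### C.2 Functions of small norm

The first lemma says that, outside the Donsker case, arbitrarily small functions carry a fixed share of the complexity.

**Lemma 5.** *Suppose $\mathcal F$ is not uniform Donsker. There is $c_0\in(0,1]$ with the following property. For every $\delta>0$ and all large $k$, there are $k$ points and a polytope $T\subseteq\mathcal F_\delta$ with $\operatorname{Rad}(T)\ge c_0\Gamma_k\sqrt k$.*

*Proof.* It suffices to prove the strict inequality for $\mathcal F_\delta$. We can then take for $T$ the convex hull of one near-maximizer per sign vector.

First suppose that $\sup_k\Gamma_k<\infty$. By (F4), the first condition in (1) holds, so the second fails. Hence there is $c_1>0$ such that, for every $\delta$, some $\mu$ satisfies $G_\mu\{f:\|f\|_{L_2(\mu)}\le\delta/2\}>c_1$. By (F4), for all large $k$ there are $k$ points with $\operatorname{Rad}(\mathcal F_\delta)>c_1\sqrt k$. Take $c_0=c_1/\sup_k\Gamma_k$.

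Now suppose that $\Gamma_k\to\infty$. Choose $j\le k$ points on which $\operatorname{Rad}(\mathcal F)\ge\frac23\Gamma_k\sqrt j$. Repeat each of them $\lfloor k/j\rfloor\ge k/(2j)$ times and pad the list to length $k$. By (F3), $\operatorname{Rad}(\mathcal F)\ge\frac13\Gamma_k\sqrt k$ on this list. The cover of $\mathcal F$ and (F2) give

$$\operatorname{Rad}(\mathcal F)\le2\operatorname{Rad}(\mathcal F_\delta)+C\sqrt{k\log N_\delta}.$$

So $c_0=1/7$ works for large $k$. ∎

The second lemma says that the rare large values of these functions carry almost none of the complexity. It will let us ignore clipping.

**Lemma 6.** *Let $0<t,\delta\le M$, and let $g$ be 1-Lipschitz and vanish on $[-2t,2t]$. On any $k$ points,*

$$\operatorname{Rad}\{g(b+f):|b|\le t,\ f\in\mathcal F_\delta\}\le Ct^{-2}\delta^{1/4}\,\Gamma_k\sqrt k.$$

*Proof.* If $d$ of the points are shattered with margin $a$, then $ad\le\Gamma_k\sqrt d$. So $\operatorname{fat}(a)\le\Gamma_k^2/a^2$ on these points.

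Put $\epsilon_l=2^{-l}\sqrt{M\delta}$. By (F6), for $l\ge1$ the class has an $\epsilon_l$-net in $\|\cdot\|_4$ of log-cardinality at most $C\Gamma_k^2\epsilon_l^{-3}$. For $f\in\mathcal F_\delta$, let $f_l$ be its approximation in this net, and let $f_0=0$. Since $\|f\|_4^4\le M^2\delta^2$, we have $\|f-f_l\|_4\le\epsilon_l$ for all $l\ge0$.

Let $t_l=tl/(2l+2)$, and define

$$P_l=\{i:|f_l(x_i)|>t_l\},\qquad J_l=P_l\setminus(P_0\cup\dots\cup P_{l-1}).$$

Note that $P_0=\emptyset$. On $J_l$ we have $|f_l-f_{l-1}|>t/(2l(l+1))$. Markov's inequality therefore gives $|J_l|\le Ck(l^2\epsilon_l/t)^4$. The set $J_l$ is determined by $f_1,\dots,f_l$, so it takes at most $\exp(C\Gamma_k^2\epsilon_l^{-3})$ values.

The vector $g(b+f)$ is supported where $|f|>t$. Since $f_l\to f$ and $t_l<t/2$, the disjoint sets $J_l$ cover this support. Thus $g(b+f)=\sum_{l\ge1}g(b+f)\mathbf 1_{J_l}$.

For a fixed set $J$, the vectors $g(b+f)\mathbf 1_J$ have Euclidean norm at most $M\sqrt{|J|}$. By (F1), their Rademacher average is at most $2\Gamma_k\sqrt{|J|}$. Applying (F2) at each level bounds the total by

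$$C\,\Gamma_k\sqrt k\sum_{l\ge1}(l^2\epsilon_l/t)^2\epsilon_l^{-3/2}\le Ct^{-2}\delta^{1/4}\,\Gamma_k\sqrt k.\qquad∎$$

### C.3 One problem that defeats all request strategies

For $J\subseteq[k]$, let $\sigma_J$ equal $\sigma$ on $J$ and zero elsewhere. Suppose a procedure adaptively opens a set $I$ of coordinates of a uniform $\sigma$. Then the conditional mean of $\sigma$ given its transcript is $\sigma_I$.

**Lemma 7.** *Let $T\subset\mathbb R^k$ be a polytope, and let $N(v)=\max_{f\in T}\langle v,f\rangle$. Suppose that*

$$\mathbb EN(\sigma)\ge c_0\Gamma\sqrt k,\qquad\mathbb EN(\sigma_J)\le\Gamma\sqrt{|J|}\quad\text{for all }J.$$

*Let $j=\lceil32/c_0^2\rceil$. There are vectors $f_v\in T$ and numbers $\Omega_v$, indexed by $v\in\{\pm1\}^k$, with $|\Omega_v|\le j\max_{f\in T}\sum_i|f_i|$ and the following property. Every randomized procedure that opens at most $k/j^3$ coordinates and outputs $\hat v$ satisfies*

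$$\mathbb E\big[\langle\sigma,f_\sigma\rangle-\Omega_\sigma\big]-\mathbb E\big[\langle\sigma,f_{\hat v}\rangle-\Omega_{\hat v}\big]\ge\frac{2\Gamma\sqrt k}j.$$

*Proof.* Consider the following finite zero-sum game. The learner picks a decision tree that opens a set $I$ of at most $k/j^3$ coordinates. The adversary picks $u\in\{-j,\dots,j\}^k$ and receives $\mathbb E[N(u+\sigma)-N(u+\sigma_I)]$.

Fix a mixed strategy of the learner. Let $(\sigma^l,I_l)_{l\le j}$ be independent runs of it, and put $z^l=\sigma^l_{I_l}$. Let the adversary play

$$u=\sigma^1+\dots+\sigma^{l-1}+z^{l+1}+\dots+z^j,$$

with $l$ uniform in $[j]$. Given $l$, this vector is independent of run $l$. So the expected payoff telescopes to

$$\frac1j\Big(\mathbb EN\Big(\sum_l\sigma^l\Big)-\mathbb EN\Big(\sum_lz^l\Big)\Big).\tag6$$

By (F3), the first expectation is at least $\sqrt{j/2}\,c_0\Gamma\sqrt k\ge4\Gamma\sqrt k$. For the second, put $J_l=I_1\cup\dots\cup I_{l-1}$ and split

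$$\sum_lz^l=\sum_l\sigma^l_{I_l\setminus J_l}+\sum_l\sigma^l_{I_l\cap J_l}.$$

The first sum records the sign seen when each coordinate is opened for the first time. We can generate the runs in order, answering these first openings from a single uniform vector $\tau$ and all other openings with fresh signs. The first sum is then the conditional mean of $\tau$ given the transcripts. By Jensen's inequality, its expected $N$-value is at most $\mathbb EN(\tau)\le\Gamma\sqrt k$.

For term $l$ of the second sum, condition on the earlier runs. Then $J_l$ is a fixed set of size at most $k/j^2$, and the term is a conditional mean of $\sigma^l_{J_l}$. So its expected $N$-value is at most $\Gamma\sqrt k/j$.

Since $N$ is subadditive, $\mathbb EN(\sum_lz^l)\le2\Gamma\sqrt k$. Hence (6) is at least $2\Gamma\sqrt k/j$.

By the minimax theorem, a single distribution of $u$ achieves this payoff against every tree. For this distribution, let $\Phi(z)=\mathbb E_uN(u+z)$. Let $f^*(z)\in T$ attain $N(z)$, and define

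$$f_v=\mathbb E_uf^*(u+v),\qquad\Omega_v=-\mathbb E_u\langle u,f^*(u+v)\rangle.$$

By convexity $f_v\in T$, and the bound on $|\Omega_v|$ is immediate. For every $z$ we have $\langle z,f_v\rangle-\Omega_v\le\Phi(z)$, with equality at $z=v$. The first expectation in the statement therefore equals $\mathbb E\Phi(\sigma)$. The second equals $\mathbb E[\langle\sigma_I,f_{\hat v}\rangle-\Omega_{\hat v}]\le\mathbb E\Phi(\sigma_I)$. Their difference is at least the payoff. ∎

### C.4 Proof of Theorem 3(ii)

Take $c_0$ from Lemma 5 and $j$ from Lemma 7. Neither depends on $\nu$. Now fix $\nu$. We will choose $t$ small, then $\delta$ small, and then $m$ large.

Let $k=\lceil j^3m\nu\rceil$. Take the points $x_i$ and the polytope $T\subseteq\mathcal F_\delta$ from Lemma 5. Apply Lemma 7 with $\Gamma=\Gamma_k$. This gives functions $f_v\in\mathcal F_\delta$ and numbers $|\Omega_v|\le jk\delta$.

**The distributions.** Under $D_\sigma$, the index $i$ is uniform. The label is $\sigma_i$ with probability $\xi$, and $+1$ otherwise. With $\bar\phi(a)=(1-\xi/2)\phi(a)+(\xi/2)\phi(-a)$,

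$$err_\sigma(h)=\frac1k\sum_i\bar\phi(h(x_i))+\frac\xi{2k}\langle\sigma,\psi_h\rangle.$$

Fix $a_0\in(0,1)$ with $\phi(a_0)\le\nu/4$. The derivative $\bar\phi'(a_0)$ is affine in $\xi$ and nonzero at $\xi=0$. So we can choose $\xi\in\{\nu/(4B),\nu/(2B)\}$ with $\bar\phi'(a_0)\ne0$. Put $\beta=-\psi'(a_0)\in[1,2\Lambda]$.

**The class.** We encode $\Omega_v$ in the intercept. Let $h_v=\operatorname{clip}(a_0+b_v+f_v)$, where $b_v\in[-t,t]$ solves

$$\frac1k\sum_i\bar\phi(h_v(x_i))=\bar\phi(a_0)+\frac{\xi\beta}{2k}\Omega_v.\tag7$$

To see that a solution exists, note that for small $t$ the value $\bar\phi(a_0)$ lies strictly between $\bar\phi(a_0-t)$ and $\bar\phi(a_0+t)$. At $b_v=\pm t$, the left side of (7) is within $\Lambda\delta$ of these two values. The right side is within $\Lambda j\delta$ of $\bar\phi(a_0)$. For small $\delta$, the intermediate value theorem applies.

Let $H=\{h_v\}$. For small $t$ and $\delta$, all risks are at most $\nu/4+\Lambda(t+\delta)+B\xi\le\nu$.

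**Linearization.** Define

$$g(z)=\psi(\operatorname{clip}(a_0+z))-\psi(a_0)+\beta z,\qquad w_v=g(b_v+f_v)-\beta b_v.$$

By (7), for a constant $C_\sigma$ that does not depend on $v$,

$$err_\sigma(h_v)=C_\sigma-\frac\xi{2k}\Big[\beta\big(\langle\sigma,f_v\rangle-\Omega_v\big)-\langle\sigma,w_v\rangle\Big].\tag8$$

Write $g=g_1+g_2$, where $g_1$ is $g$ composed with truncation to $[-2t,2t]$. Since $g'$ is continuous near $0$ and $g'(0)=0$, the Lipschitz constant $\eta(t)$ of $g_1$ tends to zero with $t$. The function $g_2$ is $2\Lambda$-Lipschitz and vanishes on $[-2t,2t]$. By (F1) and Lemma 6,

$$\operatorname{Rad}\{w_v\}\le\Big(2\eta(t)+\frac{2\Lambda t}M+Ct^{-2}\delta^{1/4}\Big)\Gamma_k\sqrt k\le\frac{\Gamma_k\sqrt k}{2j},\tag9$$

once $t$ and then $\delta$ are small enough. None of the conditions on $t$ and $\delta$ involves $m$.

**The reduction.** Answer a request at index $i$ by tossing a coin of bias $\xi$. On heads, open $\sigma_i$ and return it. On tails, return $+1$. This simulates $D_\sigma$.

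Except with probability $e^{-m\xi/3}$, at most $2m\xi\le k/j^3$ signs are opened. If this number would be exceeded, stop and output an arbitrary hypothesis. This changes the expected risk by at most $Be^{-m\xi/3}$.

Now compare the learner's output with $h_\sigma$. By (8), (9), Lemma 7 and $\beta\ge1$, for large $m$,

$$\mathcal E_{\rm act}(m,\nu)\ge\frac\xi{2k}\Big(\frac2j-\frac1j\Big)\Gamma_k\sqrt k-Be^{-m\xi/3}\ge c\,\Gamma_k\sqrt{\frac\nu m}.$$

Here $c$ depends only on $j$ and $B$.

On the other hand, (F1) gives $W_k(B)\le2\Lambda(\Gamma_k+M+1)\le C\Gamma_k$. So Lemma 2 yields $\mathcal E_{\rm rnd}(m,\nu)\le C\Gamma_k\sqrt{\nu/m}$ for large $m$. Dividing the two bounds proves the claim. ∎

## D Proofs for the Examples

**Proof of Theorem 4.** The class $\mathcal H$ has sup-norm entropy $O(a^{-\kappa})$ at scale $a\le1$ [Kolmogorov and Tikhomirov, 1959]. Since $\kappa<2$, chaining gives $W(B)=O(1)$. Lemmas 2 and 4 then give the rate of $\mathcal E_{\rm rnd}$.

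For the active upper bound, fix $Z$ and let $T=\{h:err(h,Z)\le\nu\}$. Chain with sup-norm nets chosen inside $T$, at dyadic scales $a\le1$. Put $a_*=\nu^{1/q}$. An increment $v$ at scale $a$ has $\|v\|_\infty\le3a$ and $\|v\|_q\le2a_*$. By (F1) and (F2), scale $a$ contributes $O(a^{-\kappa/2}\max\|v\|_2)$ to $W(\nu)$.

- The scales $a\le a_*$ contribute $O(a_*^{1-\kappa/2})$ in total.
- If $q\ge2$, then $\|v\|_2\le2a_*$. The scales $a>a_*$ also contribute $O(a_*^{1-\kappa/2})$.
- If $q<2$, then $\|v\|_2^2=O(a^{2-q}\nu)$. The scales $a>a_*$ contribute $O(\sqrt\nu\sum_aa^{(2-q-\kappa)/2})$. This is $O(\sqrt\nu)$ if $\kappa+q<2$, and $O(a_*^{1-\kappa/2})$ if $\kappa+q>2$.

Hence $W(\nu)=O(\nu^{\gamma/2})$. Together with $W(B)=O(1)$, this gives $W(20B\nu)=O(\nu^{\gamma/2})$, and Theorem 1 applies.

If $\kappa+q<2$, the matching lower bound is Lemma 4. Otherwise let $a=c\nu^{1/q}$ for a small constant $c$. There is an even number $k\asymp a^{-\kappa}$ of disjoint bumps of height $a$, all of whose signed partial sums lie in $\mathcal F$. Pair the bumps. Let $H$ consist of the functions obtained from the constant $1$ by subtracting one bump from each pair.

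Use the construction of Appendix B on the bump centers, with labels $+1$, uniform $\pi$ and $\xi=\nu/(2B)$. All risks are at most $\nu$, and $err_0$ is constant on $H$. If $S$ is the set of subtracted bumps, then (5) reads

$$err_\sigma=C_\sigma+\alpha\big(\psi(1-a)-\psi(1)\big)\sum_{i\in S}\sigma_i.$$

For the best $S$, the sum has mean $-k/4$. By Lemma 3, for the learner's $S$ it has mean at least $-k/8$. Since $\psi(1-a)-\psi(1)\ge a$, the excess risk is at least $\alpha ak/8\asymp\sqrt{\nu^{1+\gamma}/m}$. ∎

For $\kappa\ge2$, the same bumps have norm at most $a$ and Gaussian width of order $a\sqrt k=\Omega(1)$. So (1) fails, as claimed in Section 5.

**Improper learners on the Hilbert ball.** Let $\phi(z)=(1-z)^2$, $\xi=\nu/8$ and $m\ge\xi^{-3}$. Apply Appendix B to $k=\lfloor\sqrt{m/\xi}\rfloor$ orthonormal points, with labels $+1$ and uniform $\pi$.

The regression function at $x_i$ is $1-\xi+2\alpha k\sigma_i$. It lies in $\mathcal H$ because $2\alpha k^{3/2}\le1$, and its risk is at most that of the constant $1$, hence at most $\nu$. By Lemma 3, any predictor computed from the transcript has expected excess risk at least

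$$(2\alpha k)^2\cdot\frac1k\sum_i\mathbb E(1-\bar\sigma_i^2)\ge\frac78(2\alpha k)^2\asymp\sqrt{\nu/m}.$$

By Lemma 2, random labels already achieve this rate.

## E Some Technical Facts

Facts (F1)–(F5) are standard; see, for example, Boucheron et al. [2013].

**(F1)** The Rademacher average is unchanged by translation and by taking convex hulls, and it is additive over Minkowski sums. Applying an $L$-Lipschitz map to each coordinate multiplies it by at most $L$. In particular, deleting coordinates does not increase it. For independent processes $X_t(h)$, symmetrization gives

$$\mathbb E\operatorname{osc}_h\sum_t\big(X_t(h)-\mathbb EX_t(h)\big)\le4\,\mathbb E\sup_h\sum_t\sigma_tX_t(h).$$

**(F2)** If $T_1,\dots,T_N$ lie in a common Euclidean ball of radius $s$, then $\operatorname{Rad}(\bigcup_lT_l)\le\max_l\operatorname{Rad}(T_l)+Cs\sqrt{\log N}$ for an absolute constant $C$. This follows from concentration for convex Lipschitz functions of independent signs.

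**(F3)** If the coordinates of $S$ are independent sums of $j$ uniform signs, then $\mathbb E\sup_{v\in T}\langle S,v\rangle\ge\sqrt{j/2}\operatorname{Rad}(T)$. This follows from Jensen's inequality and Khintchine's bound $\mathbb E|S_i|\ge\sqrt{j/2}$.

**(F4)** Let $\mu=\sum_i\mu_i\delta_{x_i}$ be a finite sum of atoms, and let $\mathcal F$ be bounded. Then $\mathbb E\sup_f\sum_i\sigma_i\sqrt{\mu_i}f(x_i)\le\sqrt{\pi/2}\,G_\mu(\mathcal F)$. If lists of $k$ points from the support have empirical distributions converging to a probability measure $\mu$, then $k^{-1/2}\operatorname{Rad}(\mathcal F)\to G_\mu(\mathcal F)$, by the finite-dimensional central limit theorem.

**(F5)** Suppose $\rho(k)\to0$. Let a class be bounded by $L$ and have Rademacher average at most $Lk\rho(k)$ on any $k$ points. Then, for each $\tau>0$ and $k\ge k_0$, all of its empirical means on $k$ i.i.d. points are accurate to within $\tau$ with probability at least $1-e^{-ck}$. The constants $c$ and $k_0$ depend only on $L$, $\tau$ and $\rho$. This follows from symmetrization and McDiarmid's inequality.

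**(F6)** Let $\operatorname{fat}(a)$ be the largest number of points $x_i$ that admit levels $s_i$ such that every sign vector $\sigma$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-s_i)\ge a$ for all $i$. If $\mathcal F$ is bounded by $M$, then for $p\in\{2,4\}$, every probability measure $\mu$ and $0<\epsilon<M$,

$$\log N(\epsilon,\mathcal F,L_p(\mu))\le C\operatorname{fat}(c\epsilon)\log(2M/\epsilon),$$

with absolute constants $c,C>0$ [Mendelson and Vershynin, 2003, Theorem 1 and its extension to $L_p$].
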